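# Chernoff Bounds for Degree Preserving Randomized Roundings on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that on expanders, exact flow conservation is compatible with Chernoff bounds for all linear functions. Let $x\in[0,1]^n$ be a flow with integral net flow at each vertex, for example a fractional perfect matching of a bipartite graph. Assume that the graph with edge weights $\min\{x_j,1-x_j\}$ has normalized spectral gap at least $\gamma$, where weighted degrees below one count as one. We generate, in expected polynomial time, a randomized rounding of $x$ that has exactly the same net flows and satisfies Bernstein's inequality for every linear function, losing a factor of $O(\gamma^{-1}\log(2/\gamma))$ in the exponent.

This factor depends neither on the size nor on the degrees of the graph, and it is optimal apart from the logarithm. In particular, every doubly stochastic matrix with second singular value at most $1-\gamma$ is the mean of a random permutation matrix with this property. We also give a deterministic polynomial time version, in which the factor is $O(\gamma^{-1}\log n)$.

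## 1 Introduction and Results

When a fractional solution $x$ of a linear program is turned into an integral solution $y$, the constraints usually play two roles. Some describe the object we want, such as an assignment or a flow. They form a system $By=Bx$ that has to hold exactly. The others describe costs, loads or quotas, and for them it suffices that $Ay$ is close to $Ax$. This paper studies when both demands can be met.

### 1.1 Randomized Rounding

Without exact constraints, one rounds the variables independently with $\Pr(y_j=1)=x_j$, as proposed by Raghavan and Thompson [RT87]. Every linear function of $y$ then has the right mean and obeys the Chernoff and Bernstein inequalities. The distribution does not depend on $A$, so one sample serves any moderately large collection of soft constraints. For given $A$, comparable errors can be achieved deterministically [Rag88].

### 1.2 Hard Constraints

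Chernoff bounds for all linear functions survive one cardinality constraint [Sri01], disjoint cardinality constraints [Doe06], and the constraint of being a basis of a matroid [CVZ10]. The difficulty begins when each variable lies in two constraints, that is, with degree constraints in bipartite graphs. Two kinds of results are known here.

The first kind keeps the degrees and restricts the soft constraints. The roundings of Gandhi, Khuller, Parthasarathy and Srinivasan [GKPS06] satisfy Chernoff bounds on sets of edges with a common vertex. Doerr [Doe06] generated such roundings faster and derandomized them, again for matrices $A$ in which each row lives on the edges at one vertex.

The second kind allows all soft constraints and relaxes the degrees. Arora, Frieze and Kaplan [AFK02] leave a small fraction of the vertices unmatched. Chekuri, Vondrák and Zenklusen [CVZ11] and Bansal [Ban19] produce a matching with marginals $(1-\varepsilon)x$ and lose a factor of $O(1/\varepsilon)$ in the exponent of the tail bounds. In dense expanding graphs such a matching can be completed afterwards, at the price of an additive error proportional to the number of unmatched vertices [Zha26, Lemma 7].

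The reason for these compromises is a well-known example (see, e.g., [RRW25, AS26]). A long even cycle with all weights $\frac12$ has only two perfect matchings, so no exact rounding of it is concentrated. At the other extreme, a uniformly random permutation rounds the constant weights on the complete bipartite graph, and it satisfies Bernstein's inequality [Cha07, MJC⁺14]. Gaussian comparison inequalities for roundings built from circuits of a totally unimodular matrix appear in [Erc26]. We know of no earlier result that gives exact degrees, exact marginals and size-independent Bernstein bounds for all linear functions on general expanders, even on cubic bipartite ones with all weights $\frac13$.

### 1.3 Our Contribution

We prove that a spectral gap makes both compromises unnecessary. Throughout, $\gamma$ is the gap of Definition 2 and $n$ is the number of edges.

**Randomized roundings with constraints.** Every flow with integral net flows and gap $\gamma$ has a randomized rounding that preserves all net flows and satisfies Bernstein's inequality up to a factor of $O(\gamma^{-1}\log(2/\gamma))$ in the exponent (Theorem 4). The linear functions may have arbitrary signs and supports. Nothing is assumed about degrees, girth or the size of the weights. For doubly stochastic matrices, the hypothesis is just a bound on the second singular value (Theorem 5). Leaving vertices unmatched turns out to be one particular way of creating a gap, so we also recover the bipartite results of [CVZ11, Ban19] up to a factor of $\log(2/\varepsilon)$.

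**Derandomizations with constraints.** Under the same hypothesis, we compute exact roundings deterministically for soft constraints of arbitrary support (Theorem 3). Here the factor is $O(\gamma^{-1}\log n)$.

**Lower bound.** A factor of $\Omega(1/\gamma)$ is necessary, already for doubly stochastic matrices (Theorem 6).

**The method.** Pipage, swap and digit by digit rounding move a fractional vector towards an integral one. They offer no control over the last fractional edges, which may form a long cycle. We instead start with an arbitrary exact randomized rounding and improve its distribution by a Markov chain on the integral solutions, whose expected step points towards $x$. Since no variable is ever frozen, every step can use the expansion of the whole graph.

That a linear drift leads to concentration is an idea from Stein's method [Cha07]. We also use loop erasure [Law80] and a cluster expansion of the kind common in statistical mechanics (see [FV17]). Everything we need from these techniques is proved below.

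## 2 Randomized Rounding, Constraints and Concentration

Products, squares and absolute values of vectors are taken component-wise, and $\|a\|$ is the maximum norm. Put $\psi(u)=e^u-1-u$. We have $0\le\psi(u)\le u^2e^{|u|}$ for all $u$, and $\psi(u)\le u^2$ for $|u|\le1$. For fixed $x\in[0,1]^n$ let
$$\sigma^2(a)=\sum_j a_j^2x_j(1-x_j).$$
This is the variance of $\langle a,y\rangle$ under independent rounding. The following definition is a variant of a notion of Bansal [Ban19].

**Definition 1.** *A random $y\in\{0,1\}^n$ is a* randomized rounding *of $x$ if $\mathbb Ey=x$. It is* $\beta$-concentrated *if, in addition,*
$$\ln\mathbb E\exp\langle a,y-x\rangle\le\beta\sigma^2(a)\qquad\text{for all }a\in\mathbb R^n\text{ with }\|a\|\le1/\beta .$$

**Lemma 1.** *Let $y$ be $\beta$-concentrated. Then for all $a\ne0$ and $t>0$,*
$$\Pr(|\langle a,y-x\rangle|\ge t)\le2\exp\Big(-\frac{t^2}{4\beta(\sigma^2(a)+t\|a\|)}\Big).$$
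*In particular, if $a\in[0,1]^n$, $\mu=\langle a,x\rangle$ and $\varepsilon\in[0,1]$, then $\Pr(|\langle a,y\rangle-\mu|\ge\varepsilon\mu)\le2\exp(-\varepsilon^2\mu/(8\beta))$.*

*Proof.* Apply Markov's inequality to $\exp(\pm\lambda\langle a,y-x\rangle)$ with $\lambda=t/(2\beta(\sigma^2(a)+t\|a\|))$. For the second claim use $\sigma^2(a)\le\mu$. □

By the Cauchy–Schwarz inequality, every randomized rounding satisfies $\mathbb E\langle a,y-x\rangle^2\le n\sigma^2(a)$. Hence it is $n$-concentrated. Our aim is a constant $\beta$.

Let $G=(V,E)$ be a directed multigraph without loops, let $E=[n]$, and let $B$ be its signed vertex-edge incidence matrix. By a *flow* we mean a vector $x\in[0,1]^E$ such that $Bx$ is integral. Put
$$w_j=\min\{x_j,1-x_j\},\qquad d_v=\max\Big\{1,\sum_{j\ni v}w_j\Big\},\qquad \mathcal E(\varphi)=\sum_{j=(u,v)}w_j(\varphi_u-\varphi_v)^2 .$$

**Definition 2.** *Let $\gamma\in(0,1]$. The flow $x$ has* gap $\gamma$ *if*
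$$\mathcal E(\varphi)\ge\gamma\,\min_{c\in\mathbb R}\sum_{v\in V}d_v(\varphi_v-c)^2\qquad\text{for all }\varphi\in\mathbb R^V. \tag{1}$$

If all weighted degrees are at least one, this says that the second smallest eigenvalue of the normalized Laplacian is at least $\gamma$. In statements about run-times, $x$ and $\gamma$ are rational and part of the input.

Edges with integral $x_j$ keep their value and do not affect (1), so we delete them. We assume that some edges remain. The feasible roundings are then
$$Y=\{y\in\{0,1\}^E\mid By=Bx\}.$$
Some randomized rounding with values in $Y$ is easy to generate [GKPS06, KP15]. No vertex meets exactly one fractional edge, so the fractional edges contain an undirected cycle. Push flow around it until an edge becomes integral, choosing the direction at random so that the expectation is preserved, and repeat. With arbitrary directions, this computes an element of $Y$ deterministically.

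## 3 Reduction to Single Steps

In this section, $Y\subseteq\{0,1\}^n$ and $x\in[0,1]^n$ are arbitrary. For binary $y$ we have $|x_j-y_j|=2x_j(1-x_j)+(1-2x_j)(y_j-x_j)$. Hence for $K>0$ and $\|a\|\le1/(2K)$,
$$K\langle a^2,|x-y|\rangle=2K\sigma^2(a)+\langle a',y-x\rangle,\quad\text{where } a'=Ka^2(1-2x)\text{ and }|a'|\le\tfrac12|a|. \tag{2}$$

### 3.1 Randomized Roundings

A *step rule* with rate $\rho\in(0,1]$ and parameter $K\ge1$ assigns to each $y\in Y$ a random $y'\in Y$ such that

(S1) $\mathbb Ey'=y+\rho(x-y)$,

(S2) $\mathbb E\exp\langle a,y'-y\rangle\le1-\rho+\rho\exp\big(\langle a,x-y\rangle+K\langle a^2,|x-y|\rangle\big)$ whenever $\|a\|\le1/K$.

**Theorem 1.** *Let $y^0\in Y$ be any randomized rounding of $x$, and let $y^t$ arise from $y^0$ by $t\ge3n/\rho$ applications of a step rule. Then $y^t$ is a $5K$-concentrated randomized rounding of $x$.*

*Proof.* By (S1), the mean remains $x$. Let $M_t(a)=\mathbb E\exp\langle a,y^t-x\rangle$. For $\|a\|\le1/(2K)$, (S2) and (2) give
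$$M_{t+1}(a)\le(1-\rho)M_t(a)+\rho\,e^{2K\sigma^2(a)}M_t(a').$$
We claim that for all such $a$ and all $t\ge0$,
$$M_t(a)\le e^{4K\sigma^2(a)}\big(1+\Delta_t\sigma^2(a)\big),\qquad\text{where }\Delta_t=ne^n(1-\tfrac34\rho)^t .$$
Indeed, $M_0(a)=1+\mathbb E\psi(\langle a,y^0-x\rangle)\le1+ne^n\sigma^2(a)$. The induction step follows from the recursion, since $\|a'\|\le\|a\|$ and $\sigma^2(a')\le\frac14\sigma^2(a)$. For $t\ge3n/\rho$ we have $\Delta_t\le1\le K$, and thus $M_t(a)\le e^{5K\sigma^2(a)}$. □

### 3.2 Derandomizations

Call $y'\in Y$ an *$\ell$-neighbor* of $y$ if the two differ in at most $\ell$ places. Call $x$ *$\ell$-local* if for each $y\in Y$ we can write $x-y=\sum_{y'}p_{y'}(y'-y)$ with $p_{y'}\ge0$, where $y'\neq y$ runs over the $\ell$-neighbors of $y$. In each component, all nonzero differences $y'-y$ have the same sign. Therefore $\sum p_{y'}|y'-y|=|x-y|$ and $\sum p_{y'}\le n$.

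A *neighbor oracle* takes $y\in Y$ and $c\in\mathbb Q^n$. It returns an $\ell$-neighbor $y'$ whose cost $\langle c,|y'-y|\rangle$ is at most $\ell^{-2}$ times the minimum cost of an $\ell$-neighbor. Note that this minimum is non-positive.

**Theorem 2.** *Let $x$ be $\ell$-local, $\ell\le n$. Let an element of $Y$, a polynomial time neighbor oracle, and a matrix $A\in([-1,1]\cap\mathbb Q)^{m\times n}$ with rows $a_i$ be given. Then one can compute in deterministic polynomial time a $y\in Y$ such that for all $i\in[m]$,*
$$|(Ax)_i-(Ay)_i|=O\Big(\sqrt{\ell\,\sigma^2(a_i)\ln(2m)}+\ell\ln(2m)\Big). \tag{3}$$

*Proof.* Let $L$ be an affine function with gradient $g$, where $\|g\|\le1/(2\ell)$. For an $\ell$-neighbor $y'$ of $y$,
$$e^{L(y')}-e^{L(y)}\le e^{L(y)}\big(\langle g,y'-y\rangle+\ell\langle g^2,|y'-y|\rangle\big). \tag{4}$$
For fixed $y$, the right-hand side is linear in $|y'-y|$. Its sum with the weights $p_{y'}$ is $e^{L(y)}(\langle g,x-y\rangle+\ell\langle g^2,|x-y|\rangle)$. We call this the *drift* of $e^L$.

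For row $i$, choose a rational $\lambda_i$ that is at most, and at least half of,
$$\min\Big\{\frac1{2\ell},\ \sqrt{\frac{\ln(2m)}{3\ell\sigma^2(a_i)}}\Big\}.$$
Put $a=\lambda_ia_i$, $S=\langle a,y-x\rangle$, $U=\ell\langle a^2,|x-y|\rangle$ and $u=2\ell\sigma^2(a)\le\frac23\ln(2m)$. The drift of $e^{\pm S}$ is $e^{\pm S}(U\mp S)\le e^U-e^{\pm S}$. By (2) with $K=\ell$, the function $U$ is affine, and the drift of $e^U$ is at most
$$e^U(u-\tfrac34U)\le\tfrac34(e^{4u/3}-e^U).$$
Hence $\Phi_i=e^S+e^{-S}+4e^U$ has drift at most $6m-\Phi_i/4$, and $\Phi=\sum_i\Phi_i$ has drift at most $6m^2-\Phi/4$.

Suppose that $\Phi\ge48m^2$. Then the drift is at most $-\Phi/8$. So for some $\ell$-neighbor, the bound on the change of $\Phi$ given by (4) is at most $-\Phi/(8n)$. We compute all exponentials with relative error $1/(32n\ell^2)$, which changes the bound for any neighbor by at most $\Phi/(32n\ell^2)$. The oracle then finds a neighbor that lowers $\Phi$ by at least $\Phi/(16n\ell^2)$.

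We repeat this until the computed value of $\Phi$ is below $50m^2$. Initially $\Phi\le6me^n$, so $O(n^2\ell^2)$ rounds suffice. At the end, $\lambda_i|(Ax)_i-(Ay)_i|\le\ln(52m^2)$ for all $i$. □

## 4 Short Cycles in the Residual Graph

We return to flows. The first lemma ensures that no feasible $y$ is far from $x$ at any vertex.

**Lemma 2.** *The problem of rounding a flow with $n$ edges and gap $\gamma$ reduces to that of rounding a flow with $O(n)$ edges for which there are numbers $b_v\ge1$, of total $O(n)$, such that*

(B1) $\sum_{j\ni v}|x_j-y_j|\le2b_v$ *for all $v\in V$ and $y\in Y$,*

(B2) *inequality (1) holds with $b_v$ in place of $d_v$ and $\gamma/128$ in place of $\gamma$.*

*The reduction only complements variables and adds new ones.*

*Proof.* Reverse each edge with $x_j>\frac12$ and complement its variable, so that $x=w$. Split each vertex $v$ into $v^-$, which gets the incoming edges, and $v^+$, which gets the outgoing ones. Join $v^-$ to $v^+$ by $k_v=\lceil d_v\rceil+1\le3d_v$ parallel edges. Give them a common value in $[\frac14,\frac34]$ that makes the net flow at $v^-$, and hence at $v^+$, integral. This is possible because $k_v\ge2$. A feasible rounding of the new flow restricts to a feasible rounding of the old one. Put $b_{v^\pm}=4d_v$. The size bounds hold since $G$ is connected and $\sum_vd_v\le|V|+n$.

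For feasible $y$, conservation shows that the sum of $y_j-x_j$ over the old edges at $v^-$ is at most $k_v$. As $|y_j-x_j|\le y_j-x_j+2x_j$, the sum in (B1) is at most $2k_v+2d_v\le8d_v$. The same holds at $v^+$.

For (B2), let a function take the values $\varphi_v$ at $v^-$ and $\varphi_v+\Delta_v$ at $v^+$, and let $\mathcal E'$ be its energy in the new graph. The new edges contribute at least $\frac14\sum d_v\Delta_v^2$ to $\mathcal E'$. Hence $\sum d_v\Delta_v^2\le4\mathcal E'$. Also $\mathcal E(\varphi)\le8\mathcal E'$, because $(\varphi_u-\varphi_v)^2\le2(\varphi_u+\Delta_u-\varphi_v)^2+2\Delta_u^2$. With the optimal $c$ from (1),
$$\sum_v4d_v\big((\varphi_v-c)^2+(\varphi_v+\Delta_v-c)^2\big)\le12\,\mathcal E(\varphi)/\gamma+8\sum_vd_v\Delta_v^2\le128\,\mathcal E'/\gamma .\qquad\square$$

Complementing or discarding variables preserves $\beta$-concentration and (3). So from now on we assume (B1) and (B2), and write $\gamma$ for the new gap. Put
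$$W=2\sum_vb_v,\qquad T_0=8\ln(3W)/\gamma .$$
Let $T$ be an integer with $T_0\le T\le2T_0$, and let $\ell=5T$ and $\eta=\ell/W$. None of these numbers depends on $y$.

Fix $y\in Y$. The *residual graph* arises by reversing the edges with $y_j=1$. We give edge $j$ the weight $f_j=|x_j-y_j|\in[w_j,1]$. Since $By=Bx$, the vector $f$ is a circulation in the residual graph. A *flip* is a circulation $z\in\{0,1\}^E$ in this graph. Complementing $y$ on a flip yields $y+(1-2y)z\in Y$.

By (B1), the weight leaving $v$ is at most $b_v$. Add a loop at $v$ that raises it to $2b_v$, and consider the random walk that leaves each vertex with probabilities proportional to the weights. We write $\omega_t$ for the edge or loop used in step $t$, which leads from $X_{t-1}$ to $X_t$. The stationary distribution is $\pi_v=2b_v/W$, and a stationary walk has $\Pr(\omega_t=j)=f_j/W$. Let $P$ be the transition operator on $L^2(\pi)$ and $J$ the projection onto the constants.

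**Lemma 3.** (a) *For all $k\ge0$, the operator $P^k-J$ has norm at most $e^{-\gamma k/8}$.*

(b) *Let $0<t-s\le\ell$. In a stationary walk, the event $\omega_s=\omega_t\in E$ has probability at most $5e^{-\gamma(t-s)/80}$, even when conditioned on any single step or any single vertex of the walk.*

*Proof.* (a) We have $P=\frac12(I+P_0)$, where $P_0$ is stochastic and preserves $\pi$. If $\varphi$ has mean zero, then by (B2),
$$\langle\varphi,(I-P_0)\varphi\rangle_\pi=\frac1W\sum_{j=(u,v)}f_j(\varphi_u-\varphi_v)^2\ge\frac\gamma2\|\varphi\|_\pi^2 .$$
Thus $\|P\varphi\|_\pi^2\le\frac12(\|\varphi\|_\pi^2+\langle\varphi,P_0\varphi\rangle_\pi)\le(1-\gamma/4)\|\varphi\|_\pi^2$.

(b) Part (a) gives
$$|P^k(u,v)/\pi_v-1|\le e^{-\gamma k/8}/\sqrt{\pi_u\pi_v}. \tag{5}$$
Since $f_j\le1$ and $b_u,b_v\ge1$, a given edge $j$ with tail $v$ therefore satisfies
$$\Pr(\omega_{k+1}=j\mid X_0=u)=P^k(u,v)\frac{f_j}{2b_v}\le\frac1W+e^{-\gamma k/8}.$$
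The same holds for the time reversed walk, whose operator is the adjoint of $P$.

Suppose that the given step or vertex comes no later than the midpoint between steps $s$ and $t$. Condition on the whole walk up to it or up to step $s$, whichever is later, and use the last bound with $k\ge(t-s)/2-1$. Otherwise do the same in reversed time. In both cases we obtain at most $1/W+2e^{-\gamma(t-s)/16}$. Finally, $t-s\le10T_0$ implies $1/W\le3e^{-\gamma(t-s)/80}$. □

We need closed walks. Conditioning the walk to return to its start would bias the edge frequencies. The following construction has no bias.

**Lemma 4.** *There is a random closed walk $\omega_1,\dots,\omega_\ell$, consisting of five segments of $T$ steps, such that*

(a) *any two cyclically consecutive segments form a stationary walk,*

(b) *the law of any four cyclically consecutive segments is at most $5$ times that of a stationary walk.*

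*It can be sampled in expected time polynomial in $T$ and the input size.*

*Proof.* Let $h(u,v)=P^T(u,v)/\pi_v-1$. By (5) and $\pi_v\ge2/W$, we have $|h|\le\frac16$. Moreover, $h$ has $\pi$-mean zero in each argument. Choose $v_1,\dots,v_5$ with probability
$$\pi_{v_1}\cdots\pi_{v_5}\Big(1+\sum_{i=1}^5h_i+\sum_{i=1}^5h_ih_{i+1}\Big),\qquad h_i=h(v_i,v_{i+1}),$$
where indices are taken modulo $5$. The bracket lies in $(0,2)$. Summing over $v_4$ and $v_5$ removes every term that involves one of them and leaves $\pi_{v_1}\pi_{v_2}\pi_{v_3}(1+h_1)(1+h_2)$. So this is a probability distribution, and any three consecutive $v_i$ are distributed as $(X_0,X_T,X_{2T})$.

Join each $v_i$ to $v_{i+1}$ by an independent $T$-step walk conditioned on these end points. This gives (a). Part (b) holds because $2/\prod_{i=1}^4(1+h_i)\le2(6/5)^4<5$. All probabilities needed for sampling are obtained from the powers of $P$. □

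The closed walk uses edge $j$ exactly $\eta f_j$ times in expectation. Without its loops, it splits into cycles of at most $\ell$ edges, and each cycle is a flip. Hence $x$ is $\ell$-local.

**Theorem 3.** *Let $x$ be a flow with $n$ edges and gap $\gamma$, and let $A\in([-1,1]\cap\mathbb Q)^{m\times n}$. Then a rounding $y$ with $By=Bx$ that satisfies (3) with $\ell=O(\gamma^{-1}\log n)$ can be computed in deterministic polynomial time.*

*Proof.* Replace $\ell$ by $\min\{\ell,n\}$. By Theorem 2, we only need a neighbor oracle. Compute a cheapest closed walk with at most $\ell$ edges in the residual graph by dynamic programming, allowing the empty walk. Split it into cycles and flip the cheapest one, if any. This walk and an optimal flip each consist of at most $\ell$ cycles, so we lose a factor of at most $\ell^2$. □

To obtain a step rule, it suffices to generate, for each $y$, a random list $z_1,\dots,z_r$ of at most $\ell(\ell+1)$ flips such that

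(L1) $\mathbb E\sum_iz_i=\eta f$,

(L2) $\mathbb E\sum_i(e^{\langle a,z_i\rangle}-1)\le\eta\big(e^{\langle a,f\rangle+K\langle a^2,f\rangle}-1\big)$ whenever $\|a\|\le1/K$.

Indeed, pad the list with zeros to length $\ell(\ell+1)$ and apply a uniformly chosen member. Since $x-y=(1-2y)f$, this is a step rule with rate $1/((\ell+1)W)$ and parameter $K$.

If a flip $z$ has at most $\ell$ edges and $\|a\|\le1/\ell$, then $e^{\langle a,z\rangle}-1\le\langle a,z\rangle+\ell\langle a^2,z\rangle$. Together with $u\le e^u-1$, this proves the following.

**Lemma 5.** *The list of cycles of the closed walk satisfies* (L1) *and* (L2) *with $K=\ell$.*

## 5 Bounds Independent of the Size of the Graph

We now prove the main result.

**Theorem 4.** *There is an absolute constant $C$ such that every flow $x$ with gap $\gamma$ has a randomized rounding $y$ that satisfies $By=Bx$ with probability one and is $\beta$-concentrated for*
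$$\beta=C\gamma^{-1}\ln(2/\gamma).$$
*A sample can be generated in expected polynomial time.*

Expanders can have logarithmic girth, so shorter cycles need not exist. We use instead that a sum along a random walk fluctuates much less than its length allows. The obstacle is that the walk may repeat edges, and then it is not a flip. We erase the repetitions, show that the remainder is still concentrated, and restore the mean by adding cycles erased from independent walks.

Put $\theta=1/24$ and $\delta=(\theta/(4e^4))^{16}$. Let $\tau=\lceil C_1\gamma^{-1}\ln(2/\gamma)\rceil$, where the absolute constant $C_1$ is so large that
$$10\tau^2e^{-\gamma\tau/1280}\le\delta\qquad\text{and}\qquad\tau\ge10^5/\gamma. \tag{6}$$
Our goal is a list with $K=O(\tau)$. Let $C_2$ be a sufficiently large absolute constant. If $W<(2/\gamma)^{C_2}$, then $\ell=O(\tau)$ and Lemma 5 suffices. So assume $W\ge(2/\gamma)^{C_2}$. Then $T_0\ge4\tau$, and we may take $T=2^\kappa\tau$ with an integer $\kappa\ge2$. Since $\ell\le40W^{1/C_2}\ln(3W)$ and $W\ge2^{C_2}$, we also have
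$$\eta\le1\qquad\text{and}\qquad52\,\ell^3(3W)^{1/600}\le W^{1/40}. \tag{7}$$

### 5.1 Erasing Repetitions

Regard time as a circle of length $\ell$, on which step $t$ occupies $(t-1,t]$. The intervals $((i-1)\tau,i\tau]$ are called *blocks*. For $k\in[\kappa]$, the *cells* of stage $k$ and their *windows* are
$$\big((i-\tfrac12)2^k\tau,\ (i+\tfrac12)2^k\tau\big]\qquad\text{and}\qquad I=\big((i-1)2^k\tau,\ (i+1)2^k\tau\big].$$
The cells of one stage partition the circle. A window of stage $k$ consists of $|I|=2^{k+1}$ blocks and lies within two consecutive segments.

**Stage by stage erasure:** Take the closed walk of Lemma 4 and erase all steps that use a loop. For $k=1,\dots,\kappa$, treat each cell of stage $k$ as follows. As long as it contains surviving steps $s<t$ with $\omega_s=\omega_t$, choose such a pair with minimal $t$ and erase the surviving steps among $s,\dots,t-1$. Here steps are ordered as they appear in the cell.

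Each such erasure removes a closed walk without repeated edges, which we call a *trail*. The surviving steps always form a closed walk. Let $\xi_0\in\mathbb Z_{\ge0}^E$ count the edges that survive all stages. We need three properties.

(E1) *What happens in a cell depends only on the steps in its window.* A cell of stage $k$ meets three cells of stage $k-1$, and its window is the union of their windows. The claim follows by induction.

(E2) *After stage $k\ge2$, two surviving steps that use the same edge have cyclic distance more than $2^{k-2}\tau$.* In both directions around the circle, they are separated by a cell boundary of stage $k$ and by one of stage $k-1$. These are odd multiples of $2^{k-1}\tau$ and $2^{k-2}\tau$, respectively.

For a window $I$ of stage $k\ge3$, let $R_I$ be the event that its cell contains two steps at distance more than $2^{k-3}\tau=|I|\tau/16$ that use the same edge. For $k\le2$, let $R_I$ be the sure event. By (E2), a trail can be erased in this cell only if $R_I$ holds.

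(E3) *For a window $I$ of stage $k\ge3$ in a stationary walk, $R_I$ has probability at most $\delta^{|I|}$, conditioned on any single step or vertex.* By Lemma 3(b), the probability is at most $5(|I|\tau)^2e^{-\gamma|I|\tau/1280}$. Now use $|I|^2\le2^{|I|}$ and (6).

### 5.2 Concentration of the Surviving Walk

Fix $a\in\mathbb R^E$ and extend it by zero to the loops. For a window $I$ of stage $1$, let $g_I$ be the sum of $a(\omega_t)$ over the steps of its cell that survive stage $1$. For a window of stage $k\ge2$, let $g_I$ be minus the sum over the steps erased in its cell in stage $k$. Then
$$\langle a,\xi_0\rangle=\sum_Ig_I .$$
Each $g_I$ depends only on the steps in $I$ and vanishes outside $R_I$. Each step contributes to at most two of the $g_I$.

**Lemma 6.** *Let $\|a\|\le\delta/\tau$, and define $\nu\in[0,1]$ by $\nu^2=\tau^2\langle a^2,f\rangle/(\delta^2W)$. Let $\mathcal I$ be a family of windows within two consecutive segments and $F=\sum_{I\in\mathcal I}g_I$. Then*
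$$\ln\mathbb E\,e^{F-\mathbb EF}\le(2T/\tau)\,\nu^2 .$$

*Proof.* By Lemma 4(a), we are dealing with a stationary walk of $N=2T/\tau$ blocks. We multiply out $e^F=\prod_I(1+(e^{g_I}-1))$ and show that everything except the mean is of order $\nu^2$.

*Step 1: Clusters.* A *cluster* is a nonempty family $\mathcal C\subseteq\mathcal I$ that is connected under the relation of sharing a block. Its union $U$ is an interval, say of $L$ blocks. Put
$$r=|\mathcal C|,\qquad\Pi=\prod_{I\in\mathcal C}(e^{g_I}-1),\qquad R=\bigcap_{I\in\mathcal C}R_I .$$
Let $p$ be the largest probability of $R$ conditioned on a single step or vertex of the walk.

A minimal subfamily covering $U$ splits into two families of disjoint windows. So $\mathcal C$ contains disjoint windows with at least $L/2$ blocks in total. Let $L'$ of these blocks belong to windows of stage at least $3$. Then $p\le\delta^{L'}$. To see this, apply (E3) first to the window containing the given step or vertex, if there is one. Then work outwards using the Markov property, conditioning each further window on its nearer end vertex.

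The windows of stages $1$ and $2$ have at most $8$ blocks, so $r\ge(L/2-L')/8$. Therefore $\delta^r\sqrt p\le\delta^{L/16}$, and
$$L^2e^{4L}\delta^r\sqrt p\le\theta^L. \tag{8}$$

Let $\alpha=\delta^{-1}\sum_{t\in U}|a(\omega_t)|\le L$. By the Cauchy–Schwarz inequality and the definition of $p$,
$$\mathbb E(\alpha^2\mathbf 1_R)\le\frac{L\tau}{\delta^2}\sum_{t\in U}\mathbb E\big(a(\omega_t)^2\mathbf 1_R\big)\le L^2\nu^2p. \tag{9}$$
We have $|g_I|\le\delta\alpha$ for $I\in\mathcal C$, and $\sum_{I\in\mathcal C}|g_I|\le2\delta L$. Start from $|e^{g}-1|\le|g|e^{|g|}$. Bound $i$ of the factors $|g_I|$ by $\delta\alpha$ and the others by $\delta e^{|g_I|/\delta}$. This gives
$$|\Pi|\le\alpha^i\delta^re^{4L}\mathbf 1_R\qquad\text{for }0\le i\le\min\{r,2\}. \tag{10}$$

Let $X$ and $X'$ be the first and last vertex of the walk in $U$. Define an operator on $L^2(\pi)$ by $(O\varphi)(v)=\mathbb E(\Pi\,\varphi(X')\mid X=v)$. By the Cauchy–Schwarz inequality, $\mathbb E(|\varphi_1(X)\varphi_2(X')|\mathbf 1_R)\le p\|\varphi_1\|_\pi\|\varphi_2\|_\pi$. Also, the norms of $O\mathbf 1$ and $O^*\mathbf 1$ are at most $(\mathbb E\Pi^2)^{1/2}$. Hence (8), (9) and (10) with $i=0,1,2$ yield
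$$\|O\|_{\rm op}\le\theta^L,\qquad\|O\mathbf 1\|_\pi,\ \|O^*\mathbf 1\|_\pi\le\nu\theta^L,\qquad|\mathbb E\Pi|\le\nu^2\theta^L\ \text{ if }r\ge2. \tag{11}$$
If $\mathcal C=\{I\}$, then $|\Pi-g_I|\le\delta^2\alpha^2e^L\mathbf 1_R$ and $|g_I|\le\delta\alpha\mathbf 1_R$. In the same way,
$$|\mathbb E\Pi-\mathbb Eg_I|\le\nu^2\theta^L,\qquad|\mathbb Eg_I|\le\nu\theta^L. \tag{12}$$

*Step 2: A recursion.* Let $Z_t=\mathbb E\exp(\sum g_I)$, where the sum is over the $I\in\mathcal I$ within the first $t$ blocks. Put $Z_0=Z_{-1}=1$. Multiplying out, we get one term for each subfamily of these windows.

A subfamily splits into clusters on disjoint intervals. By the Markov property, its term has the form $\langle\mathbf 1,O_1\cdots O_h\mathbf 1\rangle_\pi$, with one factor for each cluster and a factor $P^\tau$ for each uncovered block. Write each such factor as $P^\tau=J+D$ and multiply out again. Here $D\mathbf 1=D^*\mathbf 1=0$, and $\|D\|_{\rm op}\le\delta\le\theta$ by Lemma 3(a) and (6). Each resulting term factorizes at every $J$.

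Let $W_{t,L}$ be the sum of all terms without a factor $J$ that can be formed on the blocks $t-L+1,\dots,t$. Sorting the terms of $Z_t$ by the position of their last $J$, we obtain
$$Z_t=Z_{t-1}+\sum_{L=1}^tW_{t,L}Z_{t-L-1}. \tag{13}$$

An interval of $L$ blocks contains at most $\sum_{k\ge1}L2^{-k}=L$ windows. So $W_{t,L}$ has at most $2^L$ terms. A term that begins or ends with $D$ vanishes. A term that begins and ends with different clusters has absolute value at most $\nu^2\theta^L$, by the first two bounds in (11). The remaining terms are of the form $\mathbb E\Pi$ for a single cluster.

Let $\mu_{t,L}=\mathbb Eg_I$ if the interval is a window $I\in\mathcal I$, and $\mu_{t,L}=0$ otherwise. Then (11) and (12) give
$$|W_{t,L}-\mu_{t,L}|\le\nu^2(2\theta)^L,\qquad|W_{t,L}|\le\nu(4\theta)^L. \tag{14}$$

*Step 3: Solving the recursion.* With $q_t=Z_t/Z_{t-1}$, equation (13) reads
$$q_t-1=\sum_{L=1}^t\frac{W_{t,L}}{q_{t-1}\cdots q_{t-L}} .$$
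We show $|q_t-1|\le\nu/2$ by induction, starting from $q_0=1$. If this holds for all smaller indices, then $1/(q_{t-1}\cdots q_{t-L})$ is at most $2^L$ and differs from $1$ by at most $\nu2^L$. So (14) gives $|q_t-1|\le\nu\sum_{L\ge1}(8\theta)^L=\nu/2$. It also gives
$$\ln q_t\le q_t-1\le\sum_L\mu_{t,L}+\nu^2\sum_{L\ge1}\big((2\theta)^L+(8\theta)^L\big)\le\sum_L\mu_{t,L}+\nu^2 .$$
Summing over $t\in[N]$ yields $\ln Z_N\le\mathbb EF+N\nu^2$. □

Divide all windows into five families according to the segment in which they begin. Hölder's inequality and Lemma 6, applied to $5a$, show that for $\|a\|\le\delta/(5\tau)$,
$$\ln\mathbb E\exp\langle a,\xi_0-\mathbb E\xi_0\rangle\le10\,\delta^{-2}\tau\eta\langle a^2,f\rangle. \tag{15}$$

### 5.3 Restoring the Mean

For each $t\in[\ell]$, run the construction of Section 5.1 on a new, independent closed walk. If it erases a trail whose first step is $t$, let $\xi_t$ be the incidence vector of this trail. Otherwise let $\xi_t=0$. Put $\xi=\xi_0+\xi_1+\dots+\xi_\ell$. Every erased trail has exactly one first step, so $\mathbb E\xi=\eta f$.

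**The list:** If $\xi\in\{0,1\}^E$, the list consists of the single flip $\xi$. Otherwise we speak of a *conflict*. In this case we split each of $\xi_0,\dots,\xi_\ell$ into cycles and list all these cycles.

The list has at most $\ell(\ell+1)$ members and satisfies (L1).

**Lemma 7.** *The list satisfies* (L2) *with $K=K_1+1$, where $K_1=(10\delta^{-2}+240)\tau$.*

*Proof.* Let $\|a\|\le1/K$. In particular, $\|a\|\le\delta/(5\tau)$.

*The sum $\xi$.* A trail $z$ erased in stage $k$ has at most $2^k\tau$ edges. Hence $\psi(\langle a,z\rangle)\le2^k\tau e^{2^k}\langle a^2,z\rangle$. Conditioned on the edge it uses, a step is erased in stage $k\ge3$ with probability at most $\delta^{2^{k+1}}$, by (E3) and Lemma 4(a). Therefore
$$\sum_{t=1}^\ell\mathbb E\psi(\langle a,\xi_t\rangle)\le\Big(2e^2+4e^4+\sum_{k\ge3}2^ke^{2^k}\delta^{2^{k+1}}\Big)\tau\eta\langle a^2,f\rangle\le240\,\tau\eta\langle a^2,f\rangle .$$
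Any bounded random variable $S$ satisfies $\ln\mathbb Ee^S\le\mathbb ES+\mathbb E\psi(S)$. With independence and (15), we get
$$\mathbb Ee^{\langle a,\xi\rangle}\le e^u,\qquad\text{where }u=\eta\big(\langle a,f\rangle+K_1\langle a^2,f\rangle\big). \tag{16}$$

*Conflicts are rare.* Let $\Gamma$ be the event of a conflict. We claim that for every edge $j$,
$$\mathbb E(\xi(j)\mathbf 1_\Gamma)\le52\,\ell^2W^{-1/40}\eta f_j. \tag{17}$$
Let $\Gamma_1$ be the event that the walk defining $\xi_0$ has two steps at cyclic distance more than $T/4$ that use the same edge. Let $\Gamma_2$ be the event that two of $\xi_0,\dots,\xi_\ell$ have an edge in common. By (E2), $\Gamma\subseteq\Gamma_1\cup\Gamma_2$.

Any three steps lie within four consecutive segments, and distances measured there are at least the cyclic ones. Also, $e^{-\gamma T/320}\le W^{-1/40}$. Put $\varepsilon=25\ell^2W^{-1/40}$. Lemmas 3(b) and 4(b) give
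$$\Pr(\Gamma_1)\le\varepsilon\qquad\text{and}\qquad\Pr(\Gamma_1,\ \omega_t=j)\le\varepsilon f_j/W\quad\text{for all }t.$$
We use the second bound for $\xi_0$, and the first for the other $\xi_i$, which are independent of $\Gamma_1$. This yields $\mathbb E(\xi(j)\mathbf 1_{\Gamma_1})\le2\varepsilon\eta f_j$.

For $\Gamma_2$, note that the entries of $\mathbb E\xi$ are at most $\eta$ and sum to at most $\ell$. Condition on one vector $\xi_i$, which has at most $\ell$ edges. Another vector meets it with probability at most $\ell\eta$. Two other vectors meet with probability at most $\sum_{j'}(\eta f_{j'})^2\le\ell\eta$. Hence $\mathbb E(\xi(j)\mathbf 1_{\Gamma_2})\le2\ell\eta\cdot\eta f_j$. As $\ell\eta=\ell^2/W$, this proves (17).

*Conclusion.* In a conflict, each listed cycle has at most $\ell$ edges. By (6), we have $\|a\|\le\gamma/10^5$, and so $e^{2\ell\|a\|}\le(3W)^{1/600}$. Now (17) and (7) give
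$$\mathbb E\Big(\mathbf 1_\Gamma\sum_i\psi(\langle a,z_i\rangle)\Big)\le\ell e^{\ell\|a\|}\,\mathbb E\big(\langle a^2,\xi\rangle\mathbf 1_\Gamma\big)\le e^{-\ell\|a\|}\eta\langle a^2,f\rangle\le e^u\eta\langle a^2,f\rangle .$$
The last step uses $u\ge-\ell\|a\|$. Since $\sum_iz_i=\xi$ and $\psi\ge0$, we conclude from (16) that
$$\mathbb E\sum_i(e^{\langle a,z_i\rangle}-1)\le\mathbb Ee^{\langle a,\xi\rangle}-1+e^u\eta\langle a^2,f\rangle\le e^{\eta(\langle a,f\rangle+K\langle a^2,f\rangle)}-1 .$$
By convexity, $e^{\eta s}-1\le\eta(e^s-1)$ for $\eta\in[0,1]$ and all real $s$. This gives (L2). □

*Proof of Theorem 4.* If $\gamma\le1/n$, any randomized rounding with values in $Y$ will do, as it is $n$-concentrated. Otherwise apply Lemma 2. Lemma 5 or Lemma 7 then provides a step rule with parameter $O(\tau)$ and rate $1/((\ell+1)W)$. Both $\ell$ and $W$ are polynomial in $n$. Start from the rounding described in Section 2 and apply Theorem 1. □

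## 6 Bipartite Edge Weight Rounding

Let $x$ be edge weights of a bipartite graph, and direct all edges from left to right. If the weighted degrees are integral, then $x$ is a flow and $By=Bx$ says that all degrees are preserved. So Theorems 3 and 4 apply whenever $x$ has a gap.

If some degrees are not integral, add one new vertex and join it to each such vertex by an edge that makes its degree integral. Each degree of the rounding is then one of the two integers nearest to the fractional degree. In this case, the gap has to be that of the enlarged graph.

For assignments, the hypothesis takes a familiar form.

**Theorem 5.** *Let $x$ be a doubly stochastic matrix of order $N\ge2$ whose second largest singular value is at most $1-g$, where $g\in(0,1]$. Then there is a random permutation matrix with mean $x$ that is $O(g^{-1}\log(2/g))$-concentrated. It can be sampled in expected polynomial time.*

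*Proof.* We show that $x$ has gap $g/8$. Here all $d_v$ equal one. Write $\operatorname{var}(\varphi)=\min_c\sum_v(\varphi_v-c)^2$. The Laplacian of the bipartite graph with weights $x$ has the eigenvalues $1\pm s$, where $s$ runs over the singular values of $x$. Hence
$$\mathcal E_x(\varphi):=\sum_{u,v}x_{uv}(\varphi_u-\varphi_v)^2\ge g\operatorname{var}(\varphi).$$

The weights $x$ and $w$ differ only on the edges with $x_{uv}>\frac12$. These form a matching $H$. For $uv\in H$, the other edges at $u$ have total weight $w_{uv}$, and so do those at $v$. Testing with the indicator of $\{u,v\}$ gives $w_{uv}\ge g/2$.

Given $\varphi$, let $\varphi'$ arise by replacing $\varphi_v$ with $\varphi_u$ for every $uv\in H$, where $u$ is the row. Then $\mathcal E_x(\varphi')\le2\mathcal E(\varphi)$ and $\sum_v(\varphi_v-\varphi'_v)^2\le2\mathcal E(\varphi)/g$. Consequently,
$$\operatorname{var}(\varphi)\le2\operatorname{var}(\varphi')+2\sum_v(\varphi_v-\varphi'_v)^2\le8\,\mathcal E(\varphi)/g .\qquad\square$$

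For example, take a $d$-regular bipartite graph with second eigenvalue at most $(1-g)d$. It has a random perfect matching that contains each edge with probability exactly $1/d$. The number of edges it takes from any fixed edge set obeys two-sided Chernoff bounds with a constant depending only on $g$.

**Matchings with slack.** Let $x$ be a fractional matching in an arbitrary bipartite graph, with all degrees at most $1-\varepsilon$. Add a new vertex, and join it to each old vertex by two parallel edges of equal weight that raise its degree to one. Taking $c$ in (1) to be the value of $\varphi$ at the new vertex shows that the resulting flow has gap $\varepsilon$. So Theorem 4 yields an $O(\varepsilon^{-1}\log(2/\varepsilon))$-concentrated random matching with mean $x$. Apart from the logarithm, this is the bipartite result of [CVZ11, Ban19].

## 7 Limits of the Result

A perturbation of the cycle example shows that the dependence on the gap is nearly optimal.

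**Theorem 6.** *Let $0<g\le\frac14$ and $N\ge\lfloor1/(4g)\rfloor+1$. There is a doubly stochastic matrix of order $N$ with second largest singular value at most $1-g$ such that every $\beta$-concentrated rounding of it to a permutation matrix has $\beta\ge1/(16g)$.*

*Proof.* Give weight $(1-g)/2$ to each edge of a Hamilton cycle of $K_{N,N}$, and add $g/N$ to every edge of $K_{N,N}$. The second singular value of the resulting matrix $x$ is at most $1-g$.

Let $k=\lfloor1/(4g)\rfloor$. Let $a$ be alternately $+1$ and $-1$ on a path of $2k$ edges of the cycle, and zero elsewhere. Then $\langle a,x\rangle=0$ and $\sigma^2(a)\le k/2$.

Each vertex is matched outside the cycle with probability at most $g$. So with probability at least $\frac12$, all inner vertices of the path are matched along the cycle, and then $\langle a,y\rangle=\pm k$. Hence the variance of $\langle a,y\rangle$ is at least $k^2/2$. Definition 1, applied to small multiples of $a$, bounds this variance by $2\beta\sigma^2(a)\le\beta k$. Thus $\beta\ge k/2\ge1/(16g)$. □

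We end with what is not claimed.

(i) A gap is sufficient for concentration, but not necessary. Disjoint expanders, for instance, can be rounded independently.

(ii) We do not know whether the factor $\log(2/\gamma)$ in Theorem 4 is needed, or whether the factor $\log n$ in Theorem 3 can be avoided by a deterministic polynomial time algorithm. The constant $C$ that our proof gives is very large.

(iii) We do not prove negative correlation on the edges at a vertex, which the roundings of [GKPS06, Doe06] have.

(iv) Theorems 1 and 2 hold for arbitrary sets of binary vectors, but we have verified their hypotheses only for flows with a gap. Perfect matchings in non-bipartite graphs and general totally unimodular systems are not covered.

## References

[AFK02] S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 92:1–36, 2002.

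[AS26] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

[Ban19] N. Bansal. On a generalization of iterated and randomized rounding. In *Proc. STOC*, 2019. arXiv:1811.01597.

[Cha07] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 138:305–321, 2007.

[CVZ10] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *Proc. FOCS*, 2010.

[CVZ11] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proc. SODA*, 2011.

[Doe06] B. Doerr. Generating randomized roundings with cardinality constraints and derandomizations. In *Proc. STACS*, 2006.

[Erc26] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

[FV17] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

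[GKPS06] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53:324–360, 2006.

[KP15] D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.

[Law80] G. F. Lawler. A self-avoiding random walk. *Duke Math. J.*, 47:655–693, 1980.

[MJC⁺14] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 42:906–945, 2014.

[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.*, 37:130–143, 1988.

[RRW25] L. Rohwedder, A. Rouhani, and L. Wennmann. Cost preserving dependent rounding for allocation problems. arXiv:2502.08267, 2025.

[RT87] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

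[Sri01] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *Proc. FOCS*, pages 588–597, 2001.

[Zha26] X. Zhang. An asymptotic bound for Yuster's independent transversal factor conjecture. arXiv:2611.26259, 2026.
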